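# Best-Response Dynamics in Parallel Lottery Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-response dynamics when $n$ non-homogeneous agents divide their effort among $m$ lottery contests. Every agent has her own values, budget, and convex cost of total effort, so the model covers lottery Blotto games and trading-post markets. Each contest has a positive *reserve*, a fixed output that belongs to no agent. At every step, a uniformly random agent best responds in all contests at once. We prove convergence from every initial profile in two cases:

1. Values are linear, no agent's equilibrium share of a contest exceeds $1/3$, and in each contest the reserve's share is at least the square of the largest agent's share.
2. Values are separable gross substitutes, the reserves' shares are at least $\beta$, and the agents' equilibrium shares are at most a small absolute constant divided by $\log\log(1/\beta)$.

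In both cases a potential function shrinks in expectation by a factor $1-\Omega(1/n)$ per step, independently of $m$, the values, the budgets, and the costs. This rate is optimal up to the constant, and the double logarithm is necessary for it. The order of moves matters: with four contests, large reserves, and arbitrarily small shares, a periodic order can produce a cycle.

## 1 Introduction

In a lottery contest [16], agents invest costly effort and share a prize in proportion to their efforts. Often the same agents meet in many contests. Miners split their hardware among cryptocurrencies, firms split advertising budgets among markets [9], and users of a computing cluster split their credits among machines [8]. When effort is money and the prizes are divisible goods, this game is the trading post of Shapley and Shubik [15] with fixed supplies.

An equilibrium of such a game is a credible prediction if myopic agents find it. For one contest with identical agents, Ghosh and Goldberg [12] showed that they do: best responses in a uniformly random order reach an $\epsilon$-approximate equilibrium in roughly $n\log(n/\epsilon)$ steps. They also showed that two sufficiently different agents can cycle. For many contests and different agents, Feldman, Lai, and Zhang [8] asked in 2005 whether repeated best responses lead to an equilibrium, and reported very fast convergence in simulations.

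The general game is harder in two ways. Budgets link the contests, so a disturbance in one contest can push an agent's outputs in the others up or down. Also, the proof in [12] relies on a function that improves with every best response, and we show that no such function exists in general. Nevertheless, randomized best responses converge at the single-contest rate as long as no agent is too large at equilibrium.

A best response need not exist when all rivals produce zero. We therefore give every contest a positive reserve, as in the alternative model mentioned in [12] and in the perturbed market games of [5]. We determine how small the reserve may be.

### 1.1 Our Results

Let $\sigma_{ij}$ be agent $i$'s share of contest $j$ at an equilibrium, and let $\beta_j$ be the share of the reserve. Our convergence results assume that the moving agent is selected uniformly at random.

- **Linear values (Theorem 4).** If $\sigma_{ij}\le 1/3$ and $\beta_j\ge\sigma_{ij}^2$ for all $i,j$, then a weighted squared distance to the equilibrium contracts in expectation by $1-\frac1{12n}$ per step. For example, shares of at most $10\%$ and reserves of $1\%$ suffice.
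- **Small reserves (Theorem 6).** Let the values be separable gross substitutes, a class that includes linear values and CES substitutes. If $\beta_j\ge\beta$ and $\sigma_{ij}\le 1/(C\ln\ln(1/\beta))$, where $\beta\le e^{-e}$ and $C$ is a large absolute constant, then a truncated distance contracts in expectation by $1-\frac1{50n}$ per step. So with shares of at most $1/K$, for large $K$, the reserves may be doubly exponentially small in $K$. For this rate, the trade-off is tight up to the value of $C$ (Example 1).
- **Adversarial order (Theorem 3).** Some four-contest instances with linear values and arbitrarily small shares satisfy both sets of hypotheses and still have a best-response cycle.

Under either set of hypotheses the equilibrium is unique. Starting from zero outputs, the vector of contest totals (the prices, in a market) gets within relative $\ell_1$-error $\epsilon$ of equilibrium in $O(n\log(1/(\epsilon\delta)))$ steps with probability $1-\delta$. No other parameter of the instance enters this bound. Corollary 9 also treats arbitrary initial profiles and approximate equilibria.

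The hypotheses concern the equilibrium only. Along the way, an agent may hold nearly all of a contest, and a contest may be abandoned. For a game with finite budgets, the hypotheses of Theorem 6 hold automatically once every agent is replicated sufficiently many times (Corollary 10).

**Intuition for the proof of convergence.** A best response is governed by one number, the marginal value of the agent's effort. If this number is below its equilibrium level, then her total output is at most its equilibrium level, and vice versa. We use this single inequality with a Lagrange multiplier, and the analysis splits into one scalar problem per contest.

In each contest we view a move as two half-steps. The agent first returns to her equilibrium output and then goes to her best response. The first half-step may increase the potential, but it decreases the potential on average, because the agents' deviations add up to the deviation of the total. The second half-step loses an amount proportional to the agent's equilibrium share. The shares sum to at most one, and the total loss turns out to be smaller than the gain.

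The bound on the loss fails only when a contest is almost empty. Such a contest refills at a doubly exponential rate, so a double-logarithmic barrier pays for the exceptions.

### 1.2 Related Work

Ghosh and Goldberg [12] is our starting point. We take from it the uniform case of the randomized model and the observation that a small total output recovers in double-logarithmic time. Its analysis uses Ewerhart's [7] best-response potential [17] for identical agents. Ghosh [10] treats identical agents with convex costs. He notes that a quadratic potential of the shape used in Section 4 works when best responses have a common constant slope, but that no quadratic works move by move when the slopes vary. We need a decrease only in expectation. Potentials that add individual errors to an aggregate error are also familiar from randomized incremental optimization [4]. Ben Mazziane et al. [1] study best responses in a single proportional auction with a minimum bid.

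For non-homogeneous agents, Elkind, Ghosh, and Goldberg [6] prove convergence of *continuous-time* best responses in one contest. The closest work on several contests is by Ghosh [11]. He proves continuous-time convergence for several classes of lottery Blotto and trading-post games, including games with similar values or small budgets, and gives counterexamples in general. He also allows unequal adjustment speeds, which we do not. Continuous-time convergence does not imply convergence of full best responses, as [6] and [12] together show for two agents. To our knowledge, no global convergence rate was known for full best responses by many non-homogeneous agents in many linked contests.

Proportional response [2, 3, 18] converges to the competitive equilibrium of a market, in which agents ignore their effect on prices. Kolumbus, Levy, and Nisan [14] prove convergence of best responses in an associated game whose utilities are modified to admit a potential. Our agents maximize their actual utilities, and the limit is the Nash equilibrium.

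## 2 Preliminaries

### 2.1 Parallel Lottery Contests

Agent $i\in[n]$ chooses outputs $x_i\in\mathbb R_{\ge0}^m$ with $|x_i|=\sum_jx_{ij}\le B_i$, where $B_i\in(0,\infty]$ is her budget. Contest $j\in[m]$ has a reserve $b_j>0$ and total output $s_j=b_j+\sum_ix_{ij}$. The utility of agent $i$ is
$$u_i(x)=\sum_j f_{ij}\Big(\frac{x_{ij}}{s_j}\Big)-c_i(|x_i|).$$
We make the following assumptions throughout.

- The cost $c_i:[0,\infty)\to[0,\infty)$ is convex and non-decreasing with $c_i(0)=0$. It is unbounded if $B_i=\infty$.
- Each $f_{ij}:[0,1]\to[0,\infty)$ is continuous, concave, non-decreasing, and differentiable on $(0,1)$, with $f_{ij}(0)=0$. Also $V_i=\sum_jf_{ij}(1)>0$.
- The function $qf_{ij}'(q)$ is non-decreasing. This is the usual gross-substitutes condition for separable utilities.

Examples are $f_{ij}(q)=v_{ij}q^{r}$ with $0<r\le1$ and $f_{ij}(q)=\ln(1+v_{ij}q)$. Values are *linear* if $f_{ij}(q)=v_{ij}q$. Linear values with $c_i=0$ give the game of [8], with reserves added. The assumptions imply that $f_{ij}'$ is either identically zero or positive everywhere.

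### 2.2 Best-Response Dynamics

Best responses exist and are uniformly bounded, because an agent never incurs a cost above $V_i$. A best response puts no output into a contest that the agent does not value, and her utility is strictly concave in the remaining outputs. So the best response $BR_i(x_{-i})$ is unique, and it is continuous by the maximum theorem.

The *randomized dynamics* starts from any feasible profile $x^0$. At each time $t$, an agent $i$ is drawn uniformly and independently, and $x^{t+1}=(BR_i(x^t_{-i}),x^t_{-i})$.

### 2.3 Equilibrium

A profile $x^*$ is an *equilibrium* if $x_i^*=BR_i(x^*_{-i})$ for all $i$. One exists by Brouwer's theorem. A profile is an *$\epsilon$-approximate equilibrium* if no agent $i$ can gain more than $\epsilon V_i$ by deviating.

We fix an equilibrium $x^*$ with totals $s_j^*$, and write
$$\sigma_{ij}=x^*_{ij}/s^*_j,\qquad \beta_j=b_j/s_j^*,\qquad\text{so that}\qquad \beta_j+\sum_i\sigma_{ij}=1.$$

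### 2.4 A Potential Function for the Randomized Dynamics

For a profile $x$, let $D_{ij}=(x_{ij}-x^*_{ij})/s_j^*$ and $W_j=s_j/s_j^*-1=\sum_iD_{ij}$. Our potentials have the form
$$\Phi(x)=\sum_js_j^*\ell_j,\qquad \ell_j=\psi(W_j)+\sum_ia(D_{ij})+H(1+W_j).\tag{1}$$
The non-negative functions $\psi,a,H$ are chosen later. The function $\psi$ is differentiable, and
$$\psi(W-D)-\psi(W)+D\psi'(W)\le \tfrac12a(D)\qquad\text{whenever } W,\,W-D\ge-1.\tag{2}$$

Suppose that agent $i$ best responds at $x$. In contest $j$, we measure outputs in units of $s_j^*$ and drop the indices when they are clear. Let $y\ge\beta_j$ be the output of her rivals together with the reserve, and let $z$ be her new output. With $\sigma=\sigma_{ij}$, put
$$S=y+z,\quad q=\frac zS,\quad d=z-\sigma,\quad w=y-(1-\sigma),\quad \nu=\frac{\sigma}{1-\sigma},\quad R=\frac{(1-\sigma)S^2}{y}.$$
Thus $S$ is the new total, $q$ is her new share, $d$ is her new deviation, and $w=W_j-D_{ij}>-1$ is her rivals' deviation. Since $z-\nu y=d-\nu w$, we have $q\le\sigma$ if and only if $d\le\nu w$. Expanding the square of $S-y/(1-\sigma)=d-\nu w$ gives
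$$R-1=2d+(1-\nu)w+\frac{(1-\sigma)(d-\nu w)^2}{y}.\tag{3}$$
If $q\le\sigma$, then $0\le\nu w-d\le\nu y$, so the last term is at most $\sigma(\nu w-d)$. Hence
$$R-1\le(2-\sigma)d+(1-\sigma)w\qquad\text{if }q\le\sigma.\tag{4}$$

The next lemma contains all that the convergence proofs use about values, costs, and budgets.

**Lemma 1.** *For every profile $x$ and agent $i$, there is a number $\rho=\rho_i>0$ such that $(\rho-1)\sum_js_j^*d_{ij}\le0$ and, in every contest:*

1. *If $d>0$, then $\rho\ge R$ when $q\ge\sigma$, and $\rho\ge Rq/\sigma$ when $q<\sigma$.*
2. *If $d<0$, then $\rho\le R$ when $q\le\sigma$, and $\rho\le Rq/\sigma$ when $q>\sigma$.*

*For linear values, $\rho\ge R$ whenever $d>0$, and $\rho\le R$ whenever $d<0$.*

*Proof.* The marginal value of output in contest $j$ is $\mu_j=f_{ij}'(q)\,y/(S^2s_j^*)$ at the best response and $\mu_j^*=f_{ij}'(\sigma)(1-\sigma)/s_j^*$ at the equilibrium. At zero we use right derivatives.

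Let $\lambda=\max_j\mu_j$. By optimality, $0<\lambda<\infty$, we have $\mu_j=\lambda$ wherever $z>0$, and $\lambda$ is a subgradient of $c_i$, restricted to $[0,B_i]$, at the agent's new total output. The same statements hold for $\lambda^*=\max_j\mu^*_j$ at $x^*$. Subgradients are monotone, so $(\lambda-\lambda^*)\sum_js_j^*d_{ij}\ge0$. Set $\rho=\lambda^*/\lambda$.

If $d>0$, then $z>0$, and so $\rho\ge\mu_j^*/\mu_j$. If $d<0$, then $\sigma>0$, and so $\rho\le\mu_j^*/\mu_j$. In both cases $\mu_j^*/\mu_j=R\,f'_{ij}(\sigma)/f'_{ij}(q)$. The bounds by $R$ follow because $f_{ij}'$ is non-increasing, and constant for linear values. The bounds by $Rq/\sigma$ follow because $qf'_{ij}(q)$ is non-decreasing. ∎

For each agent, choose a multiplier $\tau_i$ with the same sign as $\rho_i-1$ (zero if $\rho_i=1$). Define the *loss* of a move and the *gain* of a contest by
$$E_{ij}=\psi(w+d)-\psi(w)+a(d)-\tau_id,\qquad G_j=W_j\psi'(W_j)+\tfrac12\sum_ia(D_{ij}).$$

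**Lemma 2.** *For every profile $x$,*
$$n\,\mathbb E\big[\Phi(x^{t+1})-\Phi(x^t)\mid x^t=x\big]\le\sum_js_j^*\Big(-G_j+\sum_i\big[E_{ij}+H(S_{ij})-H(1+W_j)\big]\Big).$$

*Proof.* A move by agent $i$ changes the first two terms of $\ell_j$ by
$$\psi(w+d)+a(d)-\psi(W_j)-a(D_{ij})=E_{ij}+\tau_id_{ij}+\big[\psi(W_j-D_{ij})-\psi(W_j)-a(D_{ij})\big].$$
By (2), the bracket is at most $-D_{ij}\psi'(W_j)-\frac12a(D_{ij})$. These bounds sum over $i$ to $-G_j$. Now multiply by $s_j^*$ and sum over $j$, using $\tau_i\sum_js_j^*d_{ij}\le0$ from Lemma 1. ∎

## 3 Adversarial Order

We first show that small shares and large reserves do not guarantee convergence under every order of moves.

**Theorem 3.** *For every $\eta\in(0,1/4]$, there is an instance with four contests, linear values, and zero costs that has the following properties. Its equilibrium is unique and has $\sigma_{ij}\le\eta$ and $\beta_j\ge1/2$. It has a non-constant best-response cycle in which every agent is selected twice. In particular, it has neither a best-response potential nor an ordinal potential.*

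*Proof.* **The instance.** Index the contests modulo $4$. There are four groups of agents, and group $k$ values only contests $k$ and $k+1$. Group $1$ is a single agent with shares $\eta$ in contest $1$ and $\eta/2$ in contest $2$. Each other group has $N\ge1/(4\eta)$ agents, each with share $1/(4N)$ in both of her contests.

Let $A(\sigma)=1-\sigma/(1-\sigma)$, a decreasing function, and fix $\kappa$ with
$$1<\kappa<A(\eta/2)/A(\eta).$$
Put $(\kappa_1,\dots,\kappa_4)=(\kappa,1,1,1)$ and $s_j^*=1/\kappa_j$. Set $b_j=s_j^*(1-\sum_i\sigma_{ij})\ge s_j^*/2$ and $B_i=\sum_j\sigma_{ij}s_j^*$, and let $v_{ij}=s_j^*/(1-\sigma_{ij})$ in agent $i$'s two contests.

At $x^*_{ij}=\sigma_{ij}s_j^*$, each agent exhausts her budget and has marginal value $1$ in both of her contests. So $x^*$ is an equilibrium. It is unique by Theorem 4 below, whose proof does not use this section.

**Linearization.** A best response exhausts the budget. We can therefore describe agent $i$ of group $k$ by her output in contest $k$, a point of $[0,B_i]$. Let $e_i\in\mathbb R^4$ have entry $1$ at $k$, entry $-1$ at $k+1$, and zeros elsewhere.

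Near $x^*$, a best response equalizes the agent's two marginal values and is smooth. Differentiating the logarithm of this equality shows that the Jacobian $J$ of the best responses at $x^*$ has $J_{ii}=0$ and
$$J_{il}=-\frac1{\omega_i}\sum_j\kappa_jA(\sigma_{ij})e_{ij}e_{lj}\quad(l\ne i),\qquad \omega_i=2(\kappa_k+\kappa_{k+1}).$$
For $\xi\in\mathbb R^n$, put $\zeta_{ij}=e_{ij}\xi_i$ and $Z_j=\sum_i\zeta_{ij}$. Then
$$\xi^{\top}\mathrm{diag}(\omega)(I-J)\xi=\sum_j\kappa_j\Big(Z_j^2-Z_j\sum_i\nu_{ij}\zeta_{ij}+\sum_i(1+\nu_{ij})\zeta_{ij}^2\Big).$$
Since $\sum_i\nu_{ij}^2\le1$, the Cauchy–Schwarz inequality shows that this is positive for $\xi\ne0$. Hence $\det(I-J)>0$.

**The order.** Let $P$ consist of groups $1$ and $3$, and let $Q$ consist of groups $2$ and $4$. In one period, $P$ moves in increasing order of index, then $Q$ in increasing order, then $P$ in decreasing order, and then $Q$ in decreasing order. Let $F$ be the resulting continuous map from $\prod_i[0,B_i]$ to itself, and let $F'$ be its Jacobian at $x^*$.

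Write $J^-$ and $J^+$ for the strictly lower and upper triangular parts of a diagonal block of $J$. Let $\xi^0$, $\xi$, and $\xi'$ be the linearized deviations initially, after the first moves, and after the second moves. Then
$$\begin{aligned}
\xi_P&=J^-_{PP}\xi_P+J^+_{PP}\xi^0_P+J_{PQ}\xi^0_Q,&\qquad \xi_Q&=J^-_{QQ}\xi_Q+J^+_{QQ}\xi^0_Q+J_{QP}\xi_P,\\
\xi'_P&=J^-_{PP}\xi_P+J^+_{PP}\xi'_P+J_{PQ}\xi_Q,& \xi'_Q&=J^-_{QQ}\xi_Q+J^+_{QQ}\xi'_Q+J_{QP}\xi'_P.
\end{aligned}$$
For fixed $\xi^0$, this system in $(\xi,\xi')$ is unit triangular in the order of the moves. By the identity $\det(I-XY)=\det(I-YX)$, the number $\det(I-F')$ is therefore the determinant of the homogeneous system obtained by setting $\xi^0=\xi'$.

In that system, subtract the second line from the first and use the variables $\Delta=\xi-\xi'$ and $\xi'$. The first line becomes $\Delta_P+J_{PQ}\Delta_Q=0$ and $\Delta_Q-J_{QP}\Delta_P=0$. In the second line, the coefficient matrix of $\xi'$ is $I-J$. Hence
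$$\det(I-F')=\det(I+J_{PQ}J_{QP})\,\det(I-J).$$

The entries of $J_{PQ}$ and $J_{QP}$ depend only on the groups. With $\alpha=A(1/(4N))$, they are given by $2\times2$ matrices $X$ and $Y$ that equal
$$\begin{pmatrix}A(\eta/2)&\kappa A(\eta)\\ \alpha&\alpha\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\alpha&\alpha\\ \kappa\alpha&\alpha\end{pmatrix},$$
up to positive row factors that do not depend on $N$. By the choice of $\kappa$, the product $\det X\det Y$ has a negative limit as $N\to\infty$. So, for large $N$,
$$\det(I+J_{PQ}J_{QP})=\det\big(I_2+N\,XY\,\mathrm{diag}(1,N)\big)=N^3\det X\det Y+O(N^2)<0.$$

Thus $x^*$ is an interior fixed point of $F$ with index $\operatorname{sign}\det(I-F')=-1$. If a continuous self-map of a box has only one fixed point, that point has index $+1$. So $F$ has another fixed point. It is not an equilibrium, so some move in the period changes the profile and strictly benefits the mover. This is the required cycle. ∎

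## 4 Linear Values

**Theorem 4.** *Suppose that values are linear, and that some equilibrium satisfies $\sigma_{ij}\le1/3$ and $\sigma_{ij}^2\le\beta_j$ for all $i,j$. Let*
$$\Phi(x)=\sum_js_j^*\Big(\tfrac12W_j^2+\sum_iD_{ij}^2\Big).$$
*Then, at every profile, the randomized dynamics satisfies*
$$\mathbb E[\Phi(x^{t+1})\mid x^t]\le\Big(1-\frac1{12n}\Big)\Phi(x^t).$$
*Consequently, the equilibrium is unique and $x^t\to x^*$ almost surely.*

*Proof.* In (1), take $\psi(w)=w^2/2$, $a(d)=d^2$, and $H=0$. Then (2) holds with equality. Take $\tau_i=\rho_i-1$.

**Lemma 5.** *Under the hypotheses of Theorem 4, every move has loss $E\le\sigma w^2/2$ in every contest.*

*Proof.* By Lemma 1,
$$E=d\big(w+\tfrac32d-\tau\big)\le d\big(w+\tfrac32d-(R-1)\big).$$
Since $\sigma\le\frac13$, we have $\nu\le\frac12$ and $\nu\le\frac32\sigma$. There are three cases.

- $d\ge0$. By (3), $E\le\nu wd-\frac12d^2\le\frac12\nu^2w^2\le\frac12\sigma w^2$.
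- $d<0$ and $d\le\nu w$. By (4), $E\le\sigma wd-(\frac12-\sigma)d^2\le\frac{\sigma^2w^2}{2-4\sigma}\le\frac12\sigma w^2$.
- $\nu w<d<0$. Write $d=r\nu w$ with $r\in(0,1)$. By (3),
$$E\le\nu w^2\Big(\nu\big(r-\tfrac12r^2\big)+r(1-r)^2\,\frac{\sigma\nu|w|}{y}\Big).$$
Here $|w|\le1-\sigma$, so $\sigma\nu|w|\le\sigma^2\le\beta_j\le y$. The outer bracket is therefore at most $\frac32r-\frac94r^2+r^3$. On $[0,1]$ this polynomial has maximum $\frac5{16}$, at $r=\frac12$. Hence $E\le\frac{15}{32}\sigma w^2$. ∎

Fix a contest. We use $(W-D)^2\le\frac53W^2+\frac52D^2$, together with $\sum_i\sigma_i\le1$ and $\sigma_i\le\frac13$, to get
$$\sum_iE_i\le\tfrac12\sum_i\sigma_i(W-D_i)^2\le\tfrac56W^2+\tfrac5{12}\sum_iD_i^2=\tfrac56G.$$
As $G\ge\ell/2$, we have $-G+\sum_iE_i\le-\ell/12$. Lemma 2 now gives the contraction.

The dynamics stays fixed at any equilibrium, so every equilibrium has $\Phi=0$ and equals $x^*$. Finally, $\sum_t\mathbb E[\Phi(x^t)]<\infty$, so $\Phi(x^t)\to0$ almost surely. ∎

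**Remark (no reserve).** The proof uses the reserve only to ensure $y>0$ and $y\ge\sigma^2$. Both hold when $\ell_j\le1/10$, because then $w^2\le3\ell_j$ gives $y\ge\frac23-\sqrt{0.3}>\frac19$. Now consider the original game of [8], with no reserves, and an equilibrium whose shares are at most $1/3$. Stop the process when some $\ell_j$ exceeds $1/10$, and apply the maximal inequality for non-negative supermartingales. This gives convergence to that equilibrium with probability at least $1-10\,\Phi(x^0)/\min_js_j^*$. This guarantee is only local.

**Remark (continuous time).** The potential in Theorem 4 is convex. Along $\dot x_i=BR_i(x_{-i})-x_i$, we therefore have $\dot\Phi\le\sum_i[\Phi(BR_i(x_{-i}),x_{-i})-\Phi(x)]\le-\Phi/12$. So the same hypotheses also give global convergence in continuous time with equal speeds.

## 5 Gross Substitutes and Small Reserves

We now allow all values from Section 2.1, and much smaller reserves. When some contests are nearly empty, an agent wins them cheaply and may pour the freed budget into one small contest. A quadratic potential penalizes such a move too heavily. We therefore use Huber's [13] truncation of the square, and add a barrier near zero:
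$$\psi(w)=\int_0^w\min\{r,1\}\,dr,\qquad a(d)=\min\{d^2,4|d|\},\qquad H(s)=63\,\eta\,\ln\max\Big\{1,\ln\frac{5\eta}s\Big\}.\tag{5}$$

**Theorem 6.** *Let $\eta>0$ and $0<\beta\le e^{-e}$ satisfy $\eta\ln\ln(1/\beta)\le1/C$, where $C=50000$. Suppose that some equilibrium has $\sigma_{ij}\le\eta$ and $\beta_j\ge\beta$ for all $i,j$. Let $\Phi$ be given by (1) and (5). Then, at every profile, the randomized dynamics satisfies*
$$\mathbb E[\Phi(x^{t+1})\mid x^t]\le\Big(1-\frac1{50n}\Big)\Phi(x^t).$$
*Consequently, the equilibrium is unique and $x^t\to x^*$ almost surely.*

We have not tried to optimize $C$.

*Proof.* On $[-1,\infty)$, the derivative $\psi'$ is $1$-Lipschitz and takes values in $[-1,1]$. So the left side of (2) is at most $\min\{D^2/2,\,2|D|\}=a(D)/2$, as required. Take
$$\tau_i=\min\{\rho_i-1,\,5\}.$$
Put $\chi(w)=w\psi'(w)$, which is $w^2$ for $w\le1$ and $w$ for $w\ge1$. Both $\psi$ and $(\psi')^2$ are at most $\chi$. Let $\theta=\eta\ln\ln(1/\beta)$, so that $\eta\le\theta\le1/C$.

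**Analysis Part 1 (A Single Move).** We call a move *exceptional* in a contest if $E>\frac56\sigma\chi(w)$.

**Lemma 7.** *Let $\sigma\le1/100$. An exceptional move satisfies*
$$E\le7\sigma,\qquad S>3y,\qquad S^2>\tfrac34\sigma y,\qquad S<\tfrac32\sigma.$$

*Proof.* As $\psi'$ is $1$-Lipschitz and $a(d)\le d^2$,
$$E\le d\big(\psi'(w)+\tfrac32d-\tau\big).\tag{6}$$
We also use the identities
$$\frac{Rq}\sigma=\frac z\sigma(1-\sigma)\Big(1+\frac zy\Big),\qquad g:=(1-\sigma)\Big(1+\frac\sigma y\Big)=1-\frac{\sigma w}y.\tag{7}$$
If $d=0$, then $E=0$. If $d>0$ and $\tau=5$, then $E\le d+4d-5d=0$. So in Cases 1 and 2 we may assume $\tau=\rho-1$. We show that the move is not exceptional in Cases 1–4.

*Case 1: $d>0$ and $q\ge\sigma$.* By Lemma 1 and (3), $\tau\ge2d+(1-\nu)w\ge 2d+(1-\nu)\psi'(w)$. So (6) gives
$$E\le\nu\psi'(w)d-\tfrac12d^2\le\tfrac12\nu^2\chi(w).$$

*Case 2: $d>0$ and $q<\sigma$.* Here $0<d<\nu w$, so $w>0$ and $y>1-\sigma$. Therefore $g\ge1-\sigma$ and $g\ge1-\nu w$, and hence $g\ge1-\nu\psi'(w)$. Lemma 1, (7), and $z>\sigma$ give
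$$\rho\ge(1+d/\sigma)g\ge1-\nu\psi'(w)+d/\nu.$$
By (6),
$$E\le(1+\nu)\psi'(w)d-\Big(\frac1\nu-\frac32\Big)d^2\le\frac{\nu(1+\nu)^2}{4-6\nu}\chi(w)\le\frac\sigma3\chi(w).$$

In the remaining cases, $-\sigma\le d<0$.

*Case 3: $d<0$ and $q\le\sigma$.* By Lemma 1 and (4), $\tau\le(2-\sigma)d+(1-\sigma)w$. If $w\le1$, then (6) gives
$$E\le\sigma wd-\big(\tfrac12-\sigma\big)d^2\le\frac{\sigma^2}{2-4\sigma}\chi(w).$$
If $w>1$, then $\tau+\frac32|d|\le\min\{w,6\}$, and so $E\le\sigma(\min\{w,6\}-1)\le\frac56\sigma\chi(w)$.

*Case 4: $d<0$, $q>\sigma$, and $y\ge2\sigma$.* Here $\nu w<d<0$, so $w<0$ and $1\le g\le1+|w|/2$. Lemma 1, (7), and $z<\sigma$ give
$$\rho\le(1+d/\sigma)g\le1+|w|/2-|d|/\sigma.$$
By (6),
$$E\le\frac32|w||d|-\Big(\frac1\sigma-\frac32\Big)d^2\le\frac{9\sigma}{16-24\sigma}w^2\le\frac35\sigma\chi(w).$$

*Case 5: $d<0$, $q>\sigma$, and $y<2\sigma$.* Now $w<0$ and $1-3\sigma\le|w|\le1-\sigma$. Put $r=z/\sigma\in(0,1)$. By (6),
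$$E\le\sigma(1-r)(\tau+1+\sigma/2),$$
which is at most $7\sigma$. Lemma 1 and (7) also give $\tau+1\le\rho\le rS/y$, and so
$$E\le\sigma\big(r(1-r)S/y+\sigma/2\big).$$
Since $\frac56\chi(w)\ge\frac56(0.97)^2>0.78$, an exceptional move has $r(1-r)S/y>\frac34$. From $r(1-r)\le\frac14$ we get $S>3y$. From $rS/y>\frac34$ we get $S^2\ge zS>\frac34\sigma y$. Finally, $S=y+z<S/3+\sigma$. ∎

**Analysis Part 2 (Nearly Empty Contests).** Fix a contest, and let $s=1+W$ be its current normalized total. The barrier $H$ is non-increasing and vanishes on $[2\eta,\infty)$. It is at most $63\theta$ on $[\beta,\infty)$, and it is $63\eta$-Lipschitz as a function of $\ln s$. It pays for the exceptional move of any agent who holds at most half of the contest.

**Lemma 8.** *If a move is exceptional and $y\ge s/2$, then $E+H(S)-H(s)\le0$.*

*Proof.* Let $u=\ln(S/s)$, $L=\ln(5\eta/S)$, and $k=\eta/\sigma\ge1$. By Lemma 7, $u>\ln\frac32>0.4$ and $L>\ln\frac{10}3>1$. Moreover $S^2>\frac38\sigma s$, which means $\sigma/S<\frac83S/s$. Therefore
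$$L\le\ln k+\ln\tfrac{40}3+u\le2.6\,k+u.$$
It follows that
$$\frac{H(s)-H(S)}{63\eta}=\ln\frac{L+u}L\ge\frac u{L+u}\ge\frac1{6.5\,k+2}\ge\frac1{9k}.$$
So $H(s)-H(S)\ge7\sigma\ge E$. ∎

Call the contest *thin* if $y_i<2\eta$ for some agent $i$. We claim that
$$\sum_i\big[E_i+H(S_i)-H(s)\big]\le\tfrac56\sum_i\sigma_i\chi(w_i)+196\,\theta\cdot\mathbf 1[\text{thin}].\tag{8}$$
If the contest is not thin, then all barrier terms vanish, and no move is exceptional by Lemma 7. If it is thin, we bound the excess of each term over $\frac56\sigma_i\chi(w_i)$.

- At most one agent has $y_i<s/2$. Her excess is at most $7\eta+63\theta$.
- Every other agent with an exceptional move has no excess, by Lemma 8.
- Each remaining agent has excess at most $H(y_i)-H(s)\le63\eta\ln(s/y_i)\le126\eta\,(s-y_i)/s$. As $s-y_i$ is her current output, these bounds sum to at most $126\eta$.

Adding the three bounds proves (8).

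**Analysis Part 3 (Potential Function).** On $[-1,\infty)$, the function $\sqrt\chi$ is $1$-Lipschitz and $\chi$ is $2$-Lipschitz. So $\chi(W-D)$ is at most both $\frac{11}{10}\chi(W)+11D^2$ and $\chi(W)+2|D|$. Hence it is at most $\frac{11}{10}\chi(W)+11a(D)$. Since $\sum_i\sigma_i\le1$ and $\eta\le1/20$,
$$\tfrac56\sum_i\sigma_i\chi(w_i)\le\tfrac{11}{12}\chi(W)+\tfrac{55}6\eta\sum_ia(D_i)\le\tfrac{11}{12}G.$$

In a thin contest, some agent has $W-D_i=w_i<3\eta-1<-\frac56$. Then $W\le-\frac13$ or $D_i\ge\frac12$, and in both cases $G\ge\frac19$. Thus $\mathbf 1[\text{thin}]\le9G$, and (8) yields
$$-G+\sum_i\big[E_i+H(S_i)-H(s)\big]\le-\Big(\frac1{12}-1764\,\theta\Big)G\le-\frac G{21}.$$
Also, $H(s)$ is positive only in a thin contest, so $\ell\le2G+63\theta\cdot9G\le2.02\,G$. Hence $-G/21\le-\ell/50$, and Lemma 2 gives the contraction. Uniqueness and almost sure convergence follow as in Theorem 4. ∎

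## 6 Convergence Time

Let $M=\max\{1,\max_js^0_j/s_j^*\}$, which equals $1$ if all agents start from zero. Let $\gamma=\min_js_j^*/\sum_js_j^*$.

**Corollary 9.** *Assume the hypotheses of Theorem 4 or of Theorem 6, and let $\epsilon,\delta\in(0,1)$. Each of the following holds for the randomized dynamics with probability at least $1-\delta$. The hidden constants are absolute.*

1. *After $O\big(n\log\frac{2M}{\epsilon\delta}\big)$ steps, and at all later times, $\sum_j|s_j^t-s_j^*|\le\epsilon\sum_js_j^*$.*
2. *After $O\big(n\log\frac{2nM}{\gamma\epsilon\delta}\big)$ steps, and at all later times, $x^t$ is an $\epsilon$-approximate equilibrium.*

The proof is in the appendix. In games with repeated types, the hypotheses can be checked without knowing the equilibrium.

**Corollary 10.** *Suppose that $B=\sum_iB_i<\infty$, and that every agent belongs to a class of at least $K$ agents with the same values, cost, and budget.*

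1. *If values are linear, $K\ge3$, and $b_j\ge B/K^2$ for all $j$, then Theorem 4 applies.*
2. *If $K\ge C\ln\ln(e^e+B/\min_jb_j)$, then Theorem 6 applies.*

*Proof.* Apply Brouwer's theorem to the simultaneous best-response map on the profiles in which identical agents act identically. This gives an equilibrium with $\sigma_{ij}\le(1-\beta_j)/K$. Moreover, $(1-\beta_j)/\beta_j\le B/b_j$. In the first case we get $\beta_j\ge(1-\beta_j)/K^2\ge\sigma_{ij}^2$. In the second, take $\eta=1/K$ and $1/\beta=e^e+B/\min_jb_j$. ∎

The contraction rate $\Theta(1/n)$ cannot be improved. A given agent has not moved by time $t$ with probability $(1-1/n)^t$, so
$$\mathbb E[\Phi(x^t)]\ge(1-1/n)^t\sum_{i,j}s_j^*\,a(D^0_{ij}).$$
The next example adapts the slow start studied in [12] to show that the double logarithm in Theorem 6 is necessary.

**Example 1.** Take one contest with reserve $b<e^{-e}$ and $n\ge2$ agents with utilities $x_i/s-x_i$. The symmetric equilibrium has shares $\sigma\le1/n$ and total $s^*=1-\sigma\in[\frac12,1]$. So we may take $\eta=1/n$ and $\beta=b$.

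Start from zero outputs. A best response to a rival total $y<1$ makes the total $\sqrt y$, so under any order $s^t\le b^{2^{-t}}$. Hence $s^t<s^*/2$ for all $t<\log_2\log_2(1/b)-1$. The $O(n)$ bound in Corollary 9(1), for $\epsilon=\delta=\frac14$, can therefore hold only if $\eta\ln\ln(1/\beta)=O(1)$.

## 7 Conclusion and Open Problems

In parallel lottery contests with reserves, differences in values, budgets, and costs do not slow down uniformly randomized best responses, provided that the equilibrium shares and the reserves satisfy the conditions of Theorem 4 or Theorem 6. Convergence comes from averaging over the agent who moves, and a fixed order can cycle in the same games. The following questions remain open.

1. We do not claim that $1/3$ is the largest admissible share. What is the exact threshold for linear values and many contests?
2. Lemma 2 uses uniform selection. Does convergence persist under the non-uniform selection rules of [12], or when each agent moves exactly once per round?
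3. Do the results extend to gross-substitutes values that are not separable?

## References

[1] Y. Ben Mazziane, C.-M. Mboulou Moutoubi, E. Altman, and F. De Pellegrini. Learning in proportional allocation auctions games. arXiv:2603.25303, 2026.

[2] B. Birnbaum, N. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *EC*, 2011.

[3] Y. K. Cheung, S. Leonardos, and G. Piliouras. Learning in markets: Greed leads to chaos but following the price is right. *IJCAI*, 2021.

[4] A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

[5] P. Dubey and M. Shubik. The noncooperative equilibria of a closed trading economy with market supply and bidding strategies. *Journal of Economic Theory* 17, 1978.

[6] E. Elkind, A. Ghosh, and P. W. Goldberg. Continuous-time best-response and related dynamics in Tullock contests with convex costs. arXiv:2402.08541, 2024.

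[7] C. Ewerhart. The lottery contest is a best-response potential game. *Economics Letters* 155, 2017.

[8] M. Feldman, K. Lai, and L. Zhang. A price-anticipating resource allocation mechanism for distributed shared clusters. *EC*, 2005.

[9] L. Friedman. Game-theory models in the allocation of advertising expenditures. *Operations Research* 6, 1958.

[10] A. Ghosh. Best-response dynamics in Tullock contests with convex costs. arXiv:2310.03528, 2023.

[11] A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

[12] A. Ghosh and P. W. Goldberg. Best-response dynamics in lottery contests. *EC*, 2023. arXiv:2305.10881.

[13] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 1964.

[14] Y. Kolumbus, M. Levy, and N. Nisan. Asynchronous proportional response dynamics: Convergence in markets with adversarial scheduling. *NeurIPS*, 2023.

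[15] L. Shapley and M. Shubik. Trade using one commodity as a means of payment. *Journal of Political Economy* 85, 1977.

[16] G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, 1980.

[17] M. Voorneveld. Best-response potential games. *Economics Letters* 66, 2000.

[18] L. Zhang. Proportional response dynamics in the Fisher market. *Theoretical Computer Science* 412, 2011.

## A Omitted Proofs

*Proof of Corollary 9.* Let $\Sigma=\sum_js_j^*$. Initially $W_j^2\le M^2$ and $\sum_iD_{ij}^2\le M^2+1$, and the barrier is at most $1/2$. So $\Phi(x^0)\le3M^2\Sigma$ for either potential. The process $\Phi(x^t)$ is a non-negative supermartingale, and the maximal inequality gives
$$\mathbb P\Big[\sup_{t\ge T}\Phi(x^t)>\alpha\Sigma\Big]\le\frac{3M^2}{\alpha}\,e^{-T/(50n)}\qquad\text{for all }\alpha>0.\tag{9}$$

For the first claim, note that $\psi(W)=\psi(|W|)$ for $W\ge-1$. By Jensen's inequality, $\Phi/\Sigma\ge\psi\big(\sum_j|s_j-s_j^*|/\Sigma\big)$. Now apply (9) with $\alpha=\epsilon^2/2$.

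For the second claim, put $\zeta=\epsilon/8$ and $\alpha=\gamma\zeta^2/3$, and choose $T$ so that the right side of (9) is at most $\delta/2$. Outside the event in (9), we have $\ell_j\le\zeta^2/3$ for all $j$ and all $t\ge T$. In this range $\psi$ and $a$ are quadratic, so
$$w_{ij}^2\le\tfrac32W_j^2+3D_{ij}^2\le\zeta^2.$$
Since $1-\sigma_{ij}\ge2/3$, the values of $y_{ij}$ at any two such times differ by a factor of at most
$$\frac{1+3\zeta/2}{1-3\zeta/2}\le1+4\zeta.$$
The same bound applies to the share that any fixed output wins. It also applies to the value of that share, because $f_{ij}$ is concave and non-decreasing with $f_{ij}(0)=0$. So the utility of any fixed action of agent $i$ varies by at most $4\zeta V_i$ from time $T$ onward.

An agent who has best responded since time $T$ can therefore gain at most $8\zeta V_i=\epsilon V_i$ by deviating. With probability at least $1-\delta/2$, every agent moves within $\lceil n\ln(2n/\delta)\rceil$ steps after $T$. A union bound completes the proof. ∎
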